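# Beyond Square-Root Regret in Online Chance Constrained Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the online resource allocation problem (RAP) with Gaussian chance constraints. For $n$ bounded i.i.d. requests from an unknown distribution, Chen et al. bounded both the regret and the constraint violation by $O(\sqrt n)$. Under the same assumptions, we give an algorithm whose allocation always satisfies the chance constraints. Its regret is $O(\sqrt n)$ at every capacity vector, $O(n^{1/3})$ on average over capacity vectors, and $O(n^{1/3}\log^2 n)$ at almost every capacity vector. No density, finite-support or non-degeneracy condition is needed. If each standard deviation is at least a fixed fraction of the corresponding mean, the exponent $1/3$ improves to $1/6$. Matching lower bounds show that both average rates are optimal up to constants. Finally, an instance with two request types shows that order $\sqrt n$ cannot be avoided at exceptional capacities.

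## 1. Introduction

In the online RAP, $n$ requests compete for $m$ resources. Each request offers $k$ consumption schemes, and the decision maker must select one of them, or reject, before seeing the next request. The capacity vector is $nd$. The regret is the expected revenue lost relative to the best allocation in hindsight.

With deterministic consumption the constraints are linear, and much is known. Primal-dual algorithms have $O(\sqrt n)$ regret [3, 4]. Logarithmic or nearly logarithmic regret is possible under non-degeneracy conditions [5–7], and constant regret is possible with finitely many request types [8, 9]. Density conditions give $O(\log^2 n)$ regret without non-degeneracy [10, 11], although degenerate capacities can force polynomial regret [12]. More general additive constraints are treated in [13].

These results do not cover chance constraints [14]. A Gaussian chance constraint adds the square root of the total variance to the total mean consumption. It is therefore neither additive over requests nor convex in these totals. Chen et al. [1, 2] introduced the online problem and proved that a primal-dual algorithm has $O(\sqrt n)$ regret and $O(\sqrt n)$ expected violation. We know of no stronger published guarantee for this model. The square-root term is itself $O(\sqrt n)$, so this guarantee does not ensure the prescribed confidence levels, even asymptotically.

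To go below $\sqrt n$, an algorithm must decide early which resources will carry the variance. It has to compare plans whose values per request differ by at most about $n^{-1/2}$, using far fewer than $n$ samples. We show that this is possible at most capacities. Our contributions are as follows.

1. We prove that optimal dual prices are Lipschitz under a whole family of coefficient perturbations, on average over $d$ and for every distribution. As a result, differences between plans can be estimated much more accurately than the values of the plans.
2. Under the assumptions of [1], we obtain zero violation, $O(\sqrt n)$ regret at every $d$, and $O(n^{1/3})$ regret on average over $d$. The last bound also holds at almost every fixed $d$, up to a factor $\log^2 n$.
3. With a lower bound on the coefficient of variation, the same algorithm has average regret $O(n^{1/6})$.
4. We prove that both exponents are optimal, and that "almost every" cannot be replaced by "every".

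Several ingredients come from earlier work. Parametric linearization of a square root is an established offline technique [15, 16]. Our linear subroutine combines the LP rounding of Kesselheim et al. [17] with geometrically spaced capacity corrections, as in Jasin and Kumar [18]. Empirical-process bounds for dual problems are used in [11]. Averaging over $d$ is in the spirit of smoothed analysis [19], although we do not perturb the request distribution. Our stability proof uses the zonoid volume formula [20].

## 2. Model Description

We recall the model of [1] and then replace its single linear relaxation by a family of linear restrictions.

### 2.1 Deterministic Problem

Scheme $l\in\{1,\dots,k\}$ of request $t$ has revenue $c_{tl}\in\mathbb R$ and consumption $a_{tl}\in\mathbb R^m$. Rejection is scheme $0$, all of whose coefficients vanish. An allocation is a sequence $l_1,\dots,l_n$. The deterministic problem is

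$$\max\ \sum_t c_{tl_t}\qquad\text{s.t.}\qquad A:=\sum_t a_{tl_t}\le nd .$$

### 2.2 CCP Problem

In the chance constrained programming (CCP) problem, actual consumptions are Gaussian, independent across requests, and not observed. Their means $a_{tl}$ and their covariance matrices $K_{tj}$, one for each resource $j$, are revealed on arrival. Capacity $j$ must suffice with probability at least $\eta_j\in[1/2,1)$.

Define $v_{tl}\in\mathbb R^m_+$ by $(v_{tl})_j=\Phi^{-1}(\eta_j)^2(K_{tj})_{ll}$, where $\Phi$ is the standard Gaussian distribution function. Put $V=\sum_t v_{tl_t}$. The integer second-order cone problem of [1] is then

$$\mathrm{OPT}=\max\ \sum_t c_{tl_t}\qquad\text{s.t.}\qquad A_j+\sqrt{V_j}\le nd_j,\quad j=1,\dots,m. \tag{1}$$

An online algorithm knows $n$ and $d$. We call it *feasible* if its allocation always satisfies the constraints of (1). Its regret is

$$\mathrm{Reg}_n(P,d)=\mathbb E\Big[\mathrm{OPT}-\sum_t c_{tl_t}\Big].$$

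**Assumption 1** (as in [1]). The requests $\xi_t=(c_{tl},a_{tl},v_{tl})_l$ are i.i.d. from an unknown distribution $P$. Their coefficients are bounded by a known constant, and $d\in\mathcal D=[d_-,d_+]^m$ with $0<d_-<d_+$.

**Assumption 2** (used only where stated). For a known $\kappa>0$, every scheme satisfies $\sqrt{(v_{tl})_j}\ge\kappa\,(a_{tl})_j$ for all $j$.

For example, Assumption 2 holds if all $\eta_j>1/2$ and the variances of schemes $1,\dots,k$ are bounded away from zero.

Outside Section 4 we choose units so that $|c_{tl}|\le1$, $a_{tl}\in[-1,1]^m$ and $v_{tl}\in[0,1]^m$. Constants $C$ depend only on $m$, $k$, $\mathcal D$, the coefficient bound and, when it is used, $\kappa$. We write $\circ$ for the coordinatewise product and $e_j$ for a unit vector. Integrals over capacities are Lebesgue integrals.

### 2.3 Tangent Linear Problems

Let $N$ be the largest power of two not exceeding $n$. Let $\tau$ be the smallest power of two that is at least $N^{2/3}$. Set

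$$(\sigma_0,\chi)=\begin{cases}(N^{1/3},\,N^{1/3})&\text{in general},\\ (\min\{1,\kappa d_-/2\}\sqrt N,\ 1)&\text{under Assumption 2},\end{cases}$$

and

$$\varepsilon=3/\sigma_0,\qquad \rho=\min\{d_-,1\}/4,\qquad R=1/(2\rho).$$

We assume that $\varepsilon\le\rho$, $\tau\le N/2$ and $\sigma_0\le nd_-/2$. These inequalities hold once $n$ exceeds a constant. For smaller $n$, the algorithm rejects everything.

For $\theta=(\alpha,\beta)\in\Theta:=[0,\varepsilon]^m\times[0,\varepsilon]^m$, consider the linear constraint

$$A+\alpha\circ V\le n(d-\beta). \tag{2}$$

Let $S$ consist of $\sqrt n$ and those numbers $\sigma_0,\sigma_0+1,\dots$ that are at most $\sqrt n$. For $\sigma\in S^m$, define $\theta(\sigma)\in\Theta$ by $\alpha_j=1/(2\sigma_j)$ and $\beta_j=\sigma_j/(2n)$.

**Proposition 1.** An allocation that satisfies (2) for some $\theta(\sigma)$ is feasible for (1). Conversely, an allocation that is feasible for (1) satisfies (2) for some $\theta(\sigma)$ once $\chi$ is added to each right-hand side.

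*Proof.* The first claim follows from

$$\frac{V_j}{2\sigma_j}+\frac{\sigma_j}2=\sqrt{V_j}+\frac{(\sigma_j-\sqrt{V_j})^2}{2\sigma_j}. \tag{3}$$

For the converse, if $\sqrt{V_j}\ge\sigma_0$, take $\sigma_j\in S$ nearest to $\sqrt{V_j}$. The last term of (3) is then at most $1/2$. Otherwise take $\sigma_j=\sigma_0$, which makes that term at most $\sigma_0/2$.

Under Assumption 2, the second case needs no extra capacity. Indeed, Cauchy–Schwarz gives $A_j\le\sqrt{nV_j}/\kappa\le nd_-/2$, and the left side of (3) is at most $\sigma_0\le nd_-/2$. ∎

For a request distribution $Q$, the dual function and the fluid value per request of (2) are

$$G_Q(p;d,\theta)=p^\top(d-\beta)+\mathbb E_Q\max_{0\le l\le k}\big\{c_l-p^\top(a_l+\alpha\circ v_l)\big\},\qquad F_Q(d,\theta)=\min_{p\ge0}G_Q(p;d,\theta).$$

Let $\mathcal D'=[d_--\rho,d_++\rho]^m$. For $d\in\mathcal D'$ and $p\ge0$ we have $G_Q(p;d,\theta)\ge2\rho\|p\|_1$, while $G_Q(0;d,\theta)\le1$. Hence minimizers exist and satisfy $\|p\|_1\le R$. It follows that

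$$0\le F_Q(d,0)-F_Q(d,\theta)\le R(\|\alpha\|_\infty+\|\beta\|_\infty). \tag{4}$$

The function $F_Q(\cdot,\theta)$ is concave, and every minimizer is a supergradient of it.

Let $\Pi_Q(d)$ be the set of all minimizers as $\theta$ ranges over $\Theta$. Let $D_Q(d)\le R$ be its diameter in the norm $\|\cdot\|_\infty$. At a degenerate capacity this diameter can be of order one. The following key lemma shows that it is small on average.

**Lemma 1.** For every distribution $Q$ of normalized requests, $\int_{\mathcal D'}D_Q\le C\varepsilon$.

Let $P_t$ be the empirical distribution of the first $t$ requests. The largest error made when $P_t$ is used to compare two linearizations is

$$\zeta_t(d)=\sup_{\theta,\theta'\in\Theta}\Big|\big[F_{P_t}(d,\theta)-F_{P_t}(d,\theta')\big]-\big[F_P(d,\theta)-F_P(d,\theta')\big]\Big|.$$

**Lemma 2.** We have $\mathbb E\zeta_t(d)\le C/\sqrt t$ for every $d\in\mathcal D$, and $\int_{\mathcal D}\mathbb E\zeta_t\le C\varepsilon/\sqrt t$.

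The extra factor $\varepsilon$ is what permits an early commitment. The two lemmas are proved in Appendices A and B.

## 3. Solution Algorithms

We first give a subroutine for the integer linear program (ILP) with a fixed $\theta$. We then show how to select $\theta$ online.

### 3.1 Re-solving Algorithm for Online ILP

Write $\tilde a_{tl}=a_{tl}+\alpha\circ v_{tl}$. Algorithm 1 divides a block of requests into epochs of halving length. Each epoch cancels the random consumption error of the previous one.

> **Algorithm 1.** Input: $d$, $\theta=(\alpha,\beta)$ and a block length $L$.
>
> Set $s_0=L$ and $M_0=0$. For $i=1,2,\dots$, while $s_{i-1}>0$:
>
> 1. Set $\ell_i=\lceil s_{i-1}/2\rceil$, $s_i=s_{i-1}-\ell_i$, $u_i=-M_{i-1}/\ell_i$ and $q_i=(d-\beta+u_i)^+$. Number the next $\ell_i$ requests $1,\dots,\ell_i$.
> 2. When request $t$ of this epoch arrives, maximize $\sum_{r\le t}\sum_l c_{rl}x_{rl}$ subject to $\sum_{r\le t}\sum_l\tilde a_{rl}x_{rl}\le tq_i$, where each $x_r$ is a probability vector on $\{0,\dots,k\}$. Take the optimal solution of least Euclidean norm.
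> 3. Let $y_t\le q_i$ be the total consumption of this solution divided by $t$. Propose a scheme $l_t$ drawn from $x_t$.
> 4. At the end of the epoch, set $M_i=\sum_{t\le\ell_i}(\tilde a_{tl_t}-y_t)$.
>
> Carry out the proposals until one would push the block's total $\tilde a$-consumption above $L(d-\beta)$ in some coordinate. Reject that request and the rest of the block.

**Lemma 3.** There is a function $W\ge0$ on $\mathcal D$, determined by $P$ and $N$, such that $\int_{\mathcal D}W\le C(\log N+\varepsilon\sqrt N)$ and the following holds. For all $d\in\mathcal D$, $\theta\in\Theta$ and $L\le2N$, Algorithm 1 always has total $\tilde a$-consumption at most $L(d-\beta)$, and its expected revenue is at least

$$L\,F_P(d,\theta)-C\min\big\{\sqrt L,\ (1+W(d))\log^2N\big\}.$$

The proof is in Appendix C. It matters that $W$ does not depend on $\theta$, because the selected $\theta$ will depend on $d$.

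### 3.2 Tangent Selection Algorithm for Online CCP

Algorithm 2 serves the first $\tau$ requests with enough reserve for any later choice of $\sigma$, and then commits to one $\sigma$. A test at doubling times protects it at capacities where this choice is unreliable.

> **Algorithm 2.** Input: $n$ and $d$.
>
> 1. Serve requests $1,\dots,\tau$ by Algorithm 1 with $\theta=(0,\mathbf 1/\sigma_0)$.
> 2. Choose $\hat\sigma\in S^m$ to maximize $F_{P_\tau}(d,\theta(\sigma))$. Put $\hat\theta=\theta(\hat\sigma)$.
> 3. For $t=\tau,2\tau,4\tau,\dots,N/2$:
>    - If $F_{P_t}(d,0)-F_{P_t}(d,\hat\theta)>(R+1)/\sqrt t$, raise a permanent alarm.
>    - Serve requests $t+1,\dots,2t$ by a fresh run of Algorithm 1. When $t=N/2$, extend this block to request $n$. Use $\hat\theta$ if no alarm has been raised, and $(0,3\cdot\mathbf 1/\sqrt n)$ otherwise.

Step 2 solves $O(n^{m/2})$ linear programs, so the running time is polynomial for fixed $m$. Our main result is proved in Appendix D.

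**Theorem 1.** Under Assumption 1, Algorithm 2 is feasible, so its constraint violation is zero on every sample path. For every $P$:

- **(a)** $\mathrm{Reg}_n(P,d)\le C\sqrt n$ for every $d\in\mathcal D$;
- **(b)** $\displaystyle\int_{\mathcal D}\mathrm{Reg}_n(P,\cdot)\le Cn^{1/3}$;
- **(c)** for almost every $d\in\mathcal D$, $\mathrm{Reg}_n(P,d)=O(n^{1/3}\log^2n)$ as $n\to\infty$.

If Assumption 2 also holds, then (b) and (c) hold with $n^{1/6}$ in place of $n^{1/3}$.

The constants in (a) and (b) do not depend on $P$. The one in (c) may depend on $P$ and $d$. Part (b) implies the same rate whenever $d$ is drawn, independently of the requests, from a bounded density on $\mathcal D$.

## 4. Hard Instances

Three instances show that Theorem 1 is sharp. In this section $\mathcal D=[1/2,1]^m$, all $\eta_j$ exceed $1/2$, and the coefficients $c,a,v$ are bounded by $15$. The letter $c$ without subscripts denotes positive constants, and $n$ is sufficiently large.

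**Theorem 2.** Every feasible online algorithm, randomized or not, satisfies the following.

- **(a)** If $m\ge2$ and $k\ge12$, then $\sup_P\int_{\mathcal D}\mathrm{Reg}_n(P,\cdot)\ge cn^{1/3}$.
- **(b)** If $m\ge1$ and $k\ge4$, then $\sup_P\int_{\mathcal D}\mathrm{Reg}_n(P,\cdot)\ge cn^{1/6}$, even over distributions that satisfy Assumption 2 with $\kappa=1$.
- **(c)** For $m=2$ and $k=4$, there is a fixed distribution $P$ on two request types such that $\mathrm{Reg}_n(P,(\frac12,\frac12))\ge c\sqrt n$, even if the algorithm knows $P$.

It suffices to treat the smallest $m$ and $k$, since unused resources and duplicate schemes can be added. For $p\in[0,1]^m$, the revenue of a feasible allocation is at most

$$\Lambda_p=\sum_tc_{tl_t}+\sum_jp_j\big(nd_j-A_j-\sqrt{V_j}\big).$$

In each instance, every scheme earns at least $10$ and raises $\sum_j(A_j+\sqrt{V_j})$ by less than $10$. Replacing rejections by a fixed scheme therefore cannot decrease $\Lambda_p$, and the resulting decisions are still online. So when we bound an algorithm's revenue by $\Lambda_p$, we may assume that it never rejects. Also, a feasible algorithm earns at most $\mathrm{OPT}$ on every path, so we may restrict attention to any event.

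Put $T=\lceil n^{2/3}\rceil$.

### 4.1 Instance I (General Setting)

In this instance, a small unknown shift in demand determines which resource should carry the variance.

Let $J=2\lceil25n^{1/3}\rceil$ and $w=1/(2J)$, so that $w\sim n^{-1/3}/100$. For $s\in\{0,1\}$, the distribution $P^s$ gives probability $w$ to each of the types $1,\dots,J$. It gives probability $\frac14+sw$ to type $0$ and $\frac14-sw$ to type $J+1$. Put

$$\pi_i=1-iw,\qquad g_i(0)=0,\qquad g_i(1)=\pi_i,\qquad g_i(2)=\pi_i+\pi_{i+1}.$$

Let $j(i)=1$ for odd $i$ and $j(i)=2$ for even $i$. A scheme is a triple $(y,f,r)\in\{0,1,2\}\times\{0,1\}\times\{1,2\}$, and we call $r$ its route. For type $i$, its revenue is $10+g_i(y)+f$, and

$$a=(y,f)+e_{3-r}/\sqrt n,\qquad v=e_r+\mathbf 1\{y=1\}\,e_{j(i)}.$$

Call $d$ *good* if $|d_1-\frac12-(2h-1)w|\le w/4$ for an integer $h\in[2,J/2]$. Good capacities form a fraction $\frac14-w$ of $\mathcal D$. Fix a good $d$ and a value of $s$, and set

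$$i=h-s,\qquad j=j(i),\qquad p=(\pi_i-w/2,\,1)\in[1/2,1]^2.$$

The maximizer of $g_{i'}(y)-p_1y$ is $y=2$ for $i'<i$, $y=1$ for $i'=i$, and $y=0$ for $i'>i$. For type $i$, each other value of $y$ loses exactly $w/2$. Let $B$ be the sum of these maximizers over all requests, and let $Z$ be the number of requests of type $i$. Then $\mathbb EB=n(\frac12+(2h-1)w)$ and $\mathbb EZ=nw$. Since $nw/\sqrt n\to\infty$, Chebyshev's inequality shows that

$$|B-nd_1|\le nw/3,\qquad 0.9\,nw\le Z\le1.1\,nw \tag{5}$$

with probability $1-o(1)$, uniformly over good $d$. Assume that (5) holds.

Consider an allocation without rejections that uses route $r$ exactly $n_r$ times. Let $H\ge0$ be its total loss in $g(y)-p_1y$ relative to the maximizers. Direct substitution gives

$$\Lambda_p=U-H-\sum_{r=1}^2p_r\Big(\sqrt{V_r}-\frac{n_r}{\sqrt n}\Big), \tag{6}$$

where $U$ does not depend on the allocation. Each term of the sum is nonnegative because $V_r\ge n_r$.

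*Offline solution.* Put $\lambda=Z/\sqrt n=O(n^{1/6})$ and use route $j$ throughout. Start from the maximizers, and change at most $nw/2$ requests of type $i$ by one unit each so that $\sum y=\lfloor nd_1-\sqrt n-\lambda\rfloor$. This is possible by (5). Choose the values of $f$ so that $\sum f=\lfloor nd_2-\sqrt n-\lambda\rfloor$.

Now $V_{3-j}=0$ and $\sqrt n\le\sqrt{V_j}\le\sqrt n+\lambda$. Both constraints therefore hold, with slack at most $\lambda+1$. By (6),

$$\mathrm{OPT}\ge U-nw^2/4-O(n^{1/6}).$$

*Online solution.* Suppose that at least half of the first $T$ requests take the wrong route $3-j$. If at most $nw/5$ requests of type $i$ receive $y=1$, then $H\ge0.35\,nw^2$. Otherwise both $V_1$ and $V_2$ are at least $nw/5$. In that case, take $r$ with $n_r\le n/2$. Then $n_r/\sqrt n\le\sqrt{V_r/2}$, so the sum in (6) is at least

$$\tfrac12\big(1-2^{-1/2}\big)\sqrt{nw/5}\ \ge\ n^{1/3}/200\ \ge\ nw^2 .$$

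In both cases the algorithm falls short of $\mathrm{OPT}$ by at least $nw^2/10-O(n^{1/6})\ge cn^{1/3}$.

The wrong route is different under $P^0$ and $P^1$. The $\chi^2$-divergence of $P^1$ from $P^0$ is $8w^2$, so the relative entropy for $T$ requests is at most $8Tw^2<1/2$. By Pinsker's inequality, the two probabilities that the majority route among the first $T$ requests is wrong sum to at least $1/2$. Hence

$$\mathrm{Reg}_n(P^0,d)+\mathrm{Reg}_n(P^1,d)\ge cn^{1/3}$$

for every good $d$. Integrating over $d$ proves (a). ∎

### 4.2 Instance II (Variance Bounded Below)

Let $m=1$ and $\Delta=n^{-1/3}/10$. Under $P^\pm$, the type $Y$ is Bernoulli with mean $\frac12\pm\Delta$. Put $\gamma=\sqrt{5/2}-\sqrt{3/2}$. Scheme $(f,r)\in\{0,1\}^2$ has revenue $10+f+\gamma r/\sqrt n$, with $a=f$ and $v=1+Y+r$. Assumption 2 holds with $\kappa=1$.

Let $z$ and $x$ be the averages of $Y$ and $r$ over all requests. Then

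$$\Lambda_1=10n+nd-\sqrt n\,\varphi_z(x),\qquad\varphi_z(x)=\sqrt{1+z+x}-\gamma x.$$

Offline, one can take $x\in\{0,1\}$ and fill the capacity to within one unit. The shortfall of the algorithm is therefore at least

$$\sqrt n\,\big[\varphi_z(x)-\min\{\varphi_z(0),\varphi_z(1)\}\big]-1.$$

For $x,z\in[0,1]$ we have $\varphi_z''(x)\le-c$. The difference $\varphi_z(0)-\varphi_z(1)$ vanishes at $z=1/2$ and has derivative at least $c$ in $z$.

Under $P^+$, we have $z\ge(1+\Delta)/2$ with probability $1-o(1)$. On that event, strong concavity gives

$$\varphi_z(x)-\varphi_z(1)\ge c(1-x)(\Delta+x).$$

If at least half of the first $T$ requests take $r=0$, then $1-x\ge\Delta$, and the right side is at least $c\Delta/2$.

Under $P^-$, we likewise have $\varphi_z(x)-\varphi_z(0)\ge cx(\Delta+1-x)$ with probability $1-o(1)$. This is at least $c\Delta/2$ if at least half of the first $T$ requests take $r=1$.

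The relative entropy for $T$ requests is at most $4T\Delta^2/(\frac14-\Delta^2)<1/2$. As in Instance I, the two regrets sum to at least $c\sqrt n\,\Delta$ for every $d\in\mathcal D$. This proves (b). ∎

### 4.3 Instance III (An Exceptional Capacity)

The type $Y$ is uniform on $\{1,2\}$, and $d=(\frac12,\frac12)$. Scheme $(f,r)\in\{0,1\}\times\{1,2\}$ has revenue $10+f$, with $a=fe_Y$ and $v=e_r$. Let $Z_j$ count the requests of type $j$, and let $n_j$ count the uses of route $j$.

Suppose that $Z_j\ge n/2+\sqrt n$. Offline, use route $3-j$ throughout. Take $f=1$ for all requests of type $3-j$ and for $\lfloor n/2\rfloor$ requests of type $j$. This is feasible, so

$$\mathrm{OPT}\ge10n+Z_{3-j}+n/2-1.$$

On the other hand, $\Lambda_{e_j}\le10n+Z_{3-j}+n/2-\sqrt{n_j}$. The shortfall is thus at least $\sqrt{n_j}-1$.

Let $j$ be the route used most often in the first $\lfloor n/2\rfloor$ rounds, so that $n_j\ge n/5$. With probability at least $7/8$, both type counts in these rounds are within $\sqrt n$ of their means. Conditionally on these rounds, the central limit theorem shows that the later count of type $j$ exceeds its mean by $2\sqrt n$ with probability at least $c$. This proves (c). ∎

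For linear constraints, a fixed distribution on finitely many types admits constant regret at every capacity [8, 9]. Instance III shows that chance constraints destroy this property.

## 5. Conclusion

Chance constraints in the online RAP can be satisfied exactly, with regret polynomially below $\sqrt n$ at almost every capacity. For $m\ge2$ and $k\ge12$, the minimax regret averaged over capacities is $\Theta(n^{1/3})$. Under Assumption 2 it is $\Theta(n^{1/6})$ for $m\ge1$ and $k\ge4$.

Three questions remain open. For one resource without Assumption 2, our bounds place the exponent between $1/6$ and $1/3$. The distributions in Instances I and II depend on $n$, so they do not determine the best rate for a fixed $P$. Finally, we do not know whether a first-order algorithm can attain these rates.

## Appendix A. Proof of Lemma 1

We use the zonoid volume formula [20]. If $\mu$ is a finite measure and $w$ is an integrable $\mathbb R^m$-valued function, then

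$$\operatorname{vol}\Big\{\int\phi\,w\,d\mu:\ 0\le\phi\le1\Big\}=\frac1{m!}\int|\det(w_1,\dots,w_m)|\,d\mu^{\otimes m}. \tag{7}$$

We estimate in two ways the volume of the compact set

$$\Gamma=\{(p,d)\in\mathbb R^m\times\mathcal D':\ \operatorname{dist}_\infty(p,\Pi_Q(d))\le\varepsilon\}.$$

*Sections with $d$ fixed.* The pairs $(\theta,p)$ in which $p$ is a minimizer form a compact set. This set projects onto the connected set $\Theta$ with convex fibres, so it is connected. Thus $\Pi_Q(d)$ is connected, and one of its coordinate projections is an interval of length $D_Q(d)$. Above each point of this interval, the $\varepsilon$-neighbourhood of $\Pi_Q(d)$ contains an $(m-1)$-dimensional cube of side $2\varepsilon$. Therefore

$$\operatorname{vol}\Gamma\ge(2\varepsilon)^{m-1}\int_{\mathcal D'}D_Q. \tag{8}$$

*Sections with $p$ fixed.* Let $l(p,\xi)$ be the first maximizer of $c_l-p^\top a_l$. Suppose that $(p,d)\in\Gamma$. Choose $\theta$ and a minimizer $p'$ for $(d,\theta)$ with $\|p-p'\|_\infty\le\varepsilon$.

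The subgradients of an expectation of finite convex functions are the expectations of measurable selections of subgradients [21]. Optimality of $p'$ therefore yields two objects. The first is a family of probability vectors $x(\xi)$, supported on the maximizers of $c_l-p'^\top(a_l+\alpha\circ v_l)$. The second is a slack $s\ge0$ with $s_jp'_j=0$ for all $j$. They satisfy

$$d-\mathbb E_Q\,a_{l(p,\xi)}=\mathbb E_Q\sum_lx_l(\xi)\big(a_l-a_{l(p,\xi)}\big)+s+z, \tag{9}$$

where $z=\beta+\alpha\circ\mathbb E_Q\sum_lx_lv_l\in[0,2\varepsilon]^m$. Moreover, $s_j\le d_++2$.

Let $\mu$ be the product of $Q$ with counting measure on ordered pairs $(l,l')$, together with $2m$ additional unit atoms. Its total mass is $(k+1)^2+2m$. At $(\xi,l,l')$ define

$$(\gamma,w)=(c_l-c_{l'},\ a_l-a_{l'}).$$

At the additional atoms, let $(\gamma,w)$ take the values $(0,(d_++2)e_j)$ and $(0,2\varepsilon e_j)$ for $j\le m$. The right side of (9) then has the form $\int\phi\,w\,d\mu$ with $0\le\phi\le1$.

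Put $C_0=2(m+R)+d_++2$. We check that $|\gamma-p^\top w|\le C_0\varepsilon$ wherever $\phi>0$.

- The scores $c_l-p^\top a_l$ and $c_l-p'^\top(a_l+\alpha\circ v_l)$ differ by at most $(m+R)\varepsilon$. So a scheme with $x_l>0$ has a score at $p$ within $2(m+R)\varepsilon$ of that of $l(p,\xi)$.
- If $s_j>0$, then $p'_j=0$, and hence $|p_j|\le\varepsilon$.
- We always have $|2\varepsilon p_j|\le2(R+1)\varepsilon$.

The section of $\Gamma$ at $p$ thus lies in a translate of the zonoid generated by $w\,\mathbf 1\{|\gamma-p^\top w|\le C_0\varepsilon\}$. By (7) and Tonelli's theorem,

$$\operatorname{vol}\Gamma\le\frac1{m!}\int|\det(w_1,\dots,w_m)|\ \operatorname{vol}\big\{p:\ |\gamma_i-p^\top w_i|\le C_0\varepsilon\ \text{ for all } i\le m\big\}\,d\mu^{\otimes m}.$$

Tuples with zero determinant contribute nothing. For every other tuple, the inner volume is $(2C_0\varepsilon)^m/|\det(w_1,\dots,w_m)|$, so the determinant cancels. Hence $\operatorname{vol}\Gamma\le C\varepsilon^m$. Together with (8), this proves the lemma. ∎

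## Appendix B. Proof of Lemma 2

Put $\nu_t(p,\theta)=G_{P_t}(p;d,\theta)-G_P(p;d,\theta)$. It has mean zero and does not depend on $d$. We first find a random variable $\delta_t$, depending only on the sample and on $P$, such that $\mathbb E\delta_t^2\le C/t$ and, for all $p,p',\theta,\theta'$,

$$|\nu_t(p,\theta)-\nu_t(p',\theta')|\le\delta_t\,\big\|(p,\alpha\circ p)-(p',\alpha'\circ p')\big\|_\infty. \tag{10}$$

Write $z_l=(a_l,v_l)$. For $y\in\mathbb R^{2m}$, let $l(y,\xi)$ be the first maximizer of $c_l-y^\top z_l$. Then $-z_{l(y,\xi)}$ is a subgradient of this maximum as a function of $y$. Integrating along segments shows that the function

$$y\mapsto(\mathbb E_{P_t}-\mathbb E_P)\max_l\{c_l-y^\top z_l\}$$

has a Lipschitz constant $\delta_t$, for the norm $\|\cdot\|_\infty$, that is at most $\sup_y\|(\mathbb E_{P_t}-\mathbb E_P)z_{l(y,\xi)}\|_1$.

Each set $\{\xi:l(y,\xi)=l\}$ is an intersection of $k$ open or closed halfspaces in $\mathbb R^{k(2m+1)}$. These sets form a VC class. So each coordinate of $z_{l(y,\cdot)}$ is a sum of $k$ functions from bounded VC-subgraph classes, which are Borel jointly in $y$ and $\xi$. For such a class, the expected squared uniform deviation is at most $C/t$, where $C$ depends only on the bound and the VC index [22, Theorems 2.6.7 and 2.14.1]. This proves the claim about $\delta_t$.

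Now put $Q_\lambda=(1-\lambda)P+\lambda P_t$, and let $p_{\lambda,\theta}$ minimize $G_{Q_\lambda}(\cdot\,;d,\theta)$. The function

$$\lambda\mapsto F_{Q_\lambda}(d,\theta)=\min_{p\ge0}\big\{G_P(p;d,\theta)+\lambda\nu_t(p,\theta)\big\}$$

is concave and Lipschitz on $[0,1]$, with supergradient $\nu_t(p_{\lambda,\theta},\theta)$. Consequently,

$$F_{P_t}(d,\theta)-F_P(d,\theta)=\int_0^1\nu_t(p_{\lambda,\theta},\theta)\,d\lambda.$$

Subtract the same identity for $\theta'$ and apply (10). Since $\alpha\circ p_{\lambda,\theta}\in[0,R\varepsilon]^m$, we obtain

$$\zeta_t(d)\le\delta_t\int_0^1\big(D_{Q_\lambda}(d)+R\varepsilon\big)\,d\lambda.$$

The first claim of the lemma follows from $D_{Q_\lambda}\le R$. For the second, fix the sample, integrate over $d$ using Lemma 1 for each $Q_\lambda$, and then take expectations. ∎

## Appendix C. Proof of Lemma 3

The consumption bound holds by the stopping rule. For the analysis, we let the proposals continue after a stop.

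**Step 1: the function $W$.** For $0\le r\le\rho$, define

$$\omega(d,r)=\sup_{\theta\in\Theta}\sum_j\big[2F_P(d,\theta)-F_P(d+re_j,\theta)-F_P(d-re_j,\theta)\big].$$

It is nondecreasing in $r$ and at most $mRr$. Let $p^*$ be a minimizer for $(P,d,\theta)$. The function $z\mapsto F_P(d,\theta)+p^{*\top}z-F_P(d+z,\theta)$ is convex and nonnegative. Its maximum on an $\ell_1$-ball is attained at a vertex, so

$$F_P(d+z,\theta)\ge F_P(d,\theta)+p^{*\top}z-\omega(d,r)\qquad\text{when }\|z\|_1\le r\le\rho. \tag{11}$$

For $\theta=0$, the $j$-th summand in the definition of $\omega$ equals $h(d)-h(d+re_j)$, where $h(d)=F_P(d,0)-F_P(d-re_j,0)\in[0,Rr]$. Its integral over $d_j$ telescopes and is at most $Rr^2$.

For any other $\theta$, the minimizers at $\theta$ and at $0$ differ by at most $D_P$ in each coordinate. Integrating these supergradients shows that the summand exceeds its value at $\theta=0$ by at most $\int_{-r}^rD_P(d+se_j)\,ds$. Lemma 1 now gives

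$$\int_{\mathcal D}\omega(\cdot,r)\le C(r^2+\varepsilon r).$$

Let $r_i=\rho2^{-i}$ for $0\le i\le\lceil\frac12\log_2N\rceil$, and define $W(d)=\sum_i\omega(d,r_i)/r_i^2$. Then $\int_{\mathcal D}W\le C(\log N+\varepsilon\sqrt N)$. By monotonicity of $\omega$,

$$\omega(d,r)\le W(d)\,(4r^2+1/N)\qquad\text{for }r\le\rho. \tag{12}$$

**Step 2: consumption errors.** Condition on the history before epoch $i$. Let $\mathcal G_t$ be generated by the unordered first $t$ requests of the epoch, together with the later requests of the epoch and their random seeds. These $\sigma$-fields decrease in $t$.

The least-norm solution commutes with permutations of the requests. By exchangeability,

$$\mathbb E[\tilde a_{tl_t}\mid\mathcal G_t]=y_t,\qquad\mathbb E[c_{tl_t}\mid\mathcal G_t]=X_t,$$

where $X_t$ is the value of the $t$-th linear program divided by $t$. The vector $\tilde a_{tl_t}-y_t$ is $\mathcal G_{t-1}$-measurable, and its coordinates are at most $3$ in absolute value. These vectors are therefore martingale differences in reverse time.

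Let $M_i^*$ be the largest sup-norm of their forward partial sums. Each forward partial sum is a difference of two reverse partial sums, so Doob's inequality gives $\mathbb E(M_i^*)^2\le C\ell_i$. Since $\ell_{i-1}\le3\ell_i$, we get

$$\mathbb Eu_i=0,\qquad\mathbb E\|u_i\|_1^2\le C/\ell_i,\qquad\|u_i\|_\infty\le9. \tag{13}$$

**Step 3: the cost of stopping.** Call epoch $i$ *bad* if $M_i^*>\rho s_i$. Suppose that none of the epochs $1,\dots,i$ is bad. Then for $h\le i$ we have $\|u_h\|_\infty\le2\rho$, and hence $q_h=d-\beta+u_h\ge0$. At any time in epoch $i$, the total proposed consumption is at most

$$\sum_{h\le i}\ell_hq_h+\sum_{h<i}M_h+M_i^*\mathbf 1=(L-s_i)(d-\beta)+M_i^*\mathbf 1\le L(d-\beta).$$

So there is no stop before the first bad epoch.

If $s_i\ge1$, Chebyshev's inequality gives $s_{i-1}\Pr(\text{epoch $i$ is bad})\le Cs_{i-1}\ell_i/s_i^2\le C$. The last epoch has a single request. Stopping therefore costs at most $C(1+\log L)$ in expectation.

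**Step 4: proposed revenue.** In this step $P_t$, $\nu_t$ and $\delta_t$ refer to the first $t$ requests of epoch $i$. Put $r=\|u_i\|_1+\delta_t$. Since $t\le\ell_i$, we have $\mathbb Er^2\le C/t$.

By LP duality and $q_i\ge d-\beta+u_i$,

$$X_t\ge\inf_{p\ge0}G_{P_t}(p;d+u_i,\theta).$$

Given $p\ge0$, choose $z$ with $\|z\|_1\le\delta_t$ and $z^\top(p-p^*)=-\delta_t\|p-p^*\|_\infty$. If $r\le\rho$, then (10) and (11) give

$$\begin{aligned}G_{P_t}(p;d+u_i,\theta)&\ge G_P(p;d+u_i+z,\theta)-p^{*\top}z+\nu_t(p^*,\theta)\\&\ge F_P(d,\theta)+p^{*\top}u_i+\nu_t(p^*,\theta)-\omega(d,r).\end{aligned}$$

If $r>\rho$, the same lower bound on $X_t$ holds with a constant in place of $\omega(d,r)$, because $X_t\ge0$ and the other terms are bounded.

Both $u_i$ and $\nu_t(p^*,\theta)$ have mean zero. Using (12) and $\omega(d,r)\le mRr$, we conclude that

$$F_P(d,\theta)-\mathbb EX_t\le C\,\mathbb E\min\big\{r,\ (1+W(d))(r^2+1/N)\big\}\le C\min\Big\{\frac1{\sqrt t},\ \frac{1+W(d)}t\Big\}.$$

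Sum over $t\le\ell_i$ and over the at most $1+\log_2L$ epochs, and add the cost from Step 3. ∎

## Appendix D. Proof of Theorem 1

**Feasibility.** Write $\hat\theta=(\hat\alpha,\hat\beta)$. Let $n''$ be the number of requests served after an alarm, and let $A'',V''$ be their totals. Let $A',V'$ be the totals of the other requests. Square roots of vectors are taken coordinatewise.

Every scheme satisfies $\hat\alpha\circ v+\hat\beta\le\mathbf 1/\sigma_0$. By Lemma 3 and the reserve in the first block, it follows that $A'+\hat\alpha\circ V'\le(n-n'')(d-\hat\beta)$. Then (3) gives

$$A'+\sqrt{V'}\le(n-n'')d+n''\hat\beta.$$

If $n''=0$, we are done. Otherwise $n''\ge n-N/2\ge n/2$, and

$$A''+\sqrt{V''}\le n''d+\big(\sqrt n-3n''/\sqrt n\big)\mathbf 1\le n''\big(d-\mathbf 1/\sqrt n\big)\le n''(d-\hat\beta).$$

Adding the two inequalities and using $\sqrt{V'+V''}\le\sqrt{V'}+\sqrt{V''}$ gives the constraints of (1).

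**The offline value.** Let $F^*=\max_{\sigma\in S^m}F_P(d,\theta(\sigma))$. Applying (4), with $\sigma=\sqrt n\,\mathbf 1$ for the second inequality, gives

$$F^*\le F_P(d,0)\le F^*+R/\sqrt n. \tag{14}$$

Apply Proposition 1 to an optimal allocation to obtain $\theta=\theta(\sigma)$. Let $p$ minimize $G_P(\cdot\,;d,\theta)$, and fix a minimizer $p^0$ of $G_P(\cdot\,;d,0)$. Weak duality and (10) give

$$\mathrm{OPT}\le nG_{P_n}(p;d,\theta)+R\chi\le nF^*+n\nu_n(p^0,0)+n\delta_n\big(D_P(d)+R\varepsilon\big)+R\chi.$$

Since $p^0$ is deterministic,

$$\mathbb E\,\mathrm{OPT}\le nF^*+C\sqrt n\,\big(D_P(d)+\varepsilon\big)+R\chi. \tag{15}$$

**The online value.** The parameter of each block is fixed before the block starts, so Lemma 3 applies conditionally on the past. There are $O(\log N)$ blocks, and their lengths grow geometrically. The error terms of Lemma 3 therefore sum to at most

$$C\min\big\{\sqrt n,\ (1+W(d))\log^3N\big\}. \tag{16}$$

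It remains to bound the sum over blocks of $L\,(F^*-F_P(d,\theta))$. By (4) and (14), the first block contributes at most $R\tau/\sigma_0$. The blocks after an alarm contribute at most $3R\sqrt n$ in total. For the other blocks we use two different bounds.

**Proof of (a).** A block that starts after time $t$ has length at most $3t$. If it uses $\hat\theta$, then the test at time $t$ was passed, so

$$F^*-F_P(d,\hat\theta)\le F_P(d,0)-F_P(d,\hat\theta)\le(R+1)/\sqrt t+\zeta_t(d).$$

By Lemma 2, this block contributes at most $C\sqrt t$ in expectation. Summing over the test times and adding (15), (16) and the two contributions above proves (a).

**Proof of (b).** The choice of $\hat\sigma$ gives $F^*-F_P(d,\hat\theta)\le\zeta_\tau(d)$. The blocks that use $\hat\theta$ thus contribute at most $n\,\mathbb E\zeta_\tau(d)$.

By (14), the test statistic at time $t$ is at most $R/\sqrt n+\zeta_\tau+\zeta_t$. An alarm at time $t$ therefore requires $\zeta_\tau+\zeta_t>1/\sqrt t$. Markov's inequality gives

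$$\Pr(\text{alarm})\le\sum_t\sqrt t\,\big(\mathbb E\zeta_\tau+\mathbb E\zeta_t\big),$$

where $t$ runs over $\tau,2\tau,\dots,N/2$. Since $\sum_t\sqrt t\le C\sqrt N$, we obtain $\mathrm{Reg}_n(P,d)\le B_N(d)$, where

$$B_N=C\Big[\chi+\sqrt N\,(D_P+\varepsilon)+\tau\varepsilon+N\,\mathbb E\zeta_\tau+\sqrt N\sum_t\sqrt t\ \mathbb E\zeta_t+(1+W)\log^3N\Big].$$

Apply Lemmas 1–3, and use $\varepsilon\sqrt N\ge3$ and $N^{2/3}\le\tau<2N^{2/3}$. This yields

$$\int_{\mathcal D}B_N\le C\Big[\chi+\varepsilon\tau+\frac{\varepsilon N}{\sqrt\tau}+\varepsilon\sqrt N\log^4N\Big]\le C\Big[\chi+\frac{N^{2/3}}{\sigma_0}\Big]\le CN^{b}.$$

Here $b=1/3$ in general, and $b=1/6$ under Assumption 2. This proves (b).

**Proof of (c).** The function $B_N$ depends on $n$ only through $N$. The series

$$\sum_{N=2^i}\frac{B_N(d)}{N^b\log^2N}$$

has a finite integral over $\mathcal D$, because $\sum_ii^{-2}<\infty$. Its terms are therefore bounded for almost every $d$. Since $N\le n<2N$, part (c) follows. ∎
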